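\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wc}{\omega_{cr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Short Proof of the Hopf Bifurcation Theorem for Queues with Delayed Velocity Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers who choose a queue from outdated information can make the queue lengths oscillate. Novitzky, Pender, Rand and Wesson modeled this effect by a neutral delay differential equation in which both the length and the velocity of each queue are announced. Their main result says that, when the critical frequency is real and nonzero, a Hopf bifurcation occurs at every critical delay, and that it is supercritical in the case of two queues. We give a short, self-contained proof. One elementary inequality locates the unstable eigenvalues and, for two queues, fixes the direction of each bifurcation and the sign of the critical Floquet exponent. One contraction constructs the periodic solutions for any number $N\ge2$ of queues. No Hopf theorem, center manifold or multiple-scales expansion is needed. We also recover the spectral stability conditions, the optimal velocity weight, and the leading-order amplitude for two queues.
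\end{abstract}

\section{Introduction}

A delay announcement is often out of date by the time the customer reaches the service. Many customers may then head for the same short queue, which becomes long as they arrive, and the pattern repeats. A manager can try to compensate by also reporting how fast each queue is changing.

Pender et al.\ \cite{PRW} found the delay at which oscillations begin when only the queue length is announced, and Novitzky et al.\ \cite{NPRW19} studied their size. Velocity information was added in \cite{NPRW}. The main result there is the occurrence of Hopf bifurcations (Theorem 2.8) and their supercriticality for two queues (Theorem 4.1). It is accompanied by stability conditions (Theorem 2.9) and by the optimal weight of the velocity (Proposition 3.2). All our references to \cite{NPRW} are to the arXiv version.

The argument in \cite{NPRW} locates the eigenvalues through four propositions, two of which have three cases each. It checks transversality by minimizing a quadratic and then quotes an infinite-dimensional Hopf theorem. Supercriticality comes from a formal multiple-scales expansion, whose coefficients are signed by three more minimizations. We replace these sign computations by the single inequality $\Re F'>0$ of Lemma \ref{lem:key}, where $F$ is a logarithmic form of the characteristic equation.

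Much of our method has classical roots. The linear stability picture is known from the work of Freedman and Kuang \cite{FK} on stability switches in scalar neutral equations, and Gentile et al.\ \cite{GIM} treat neutral equations by the Nyquist criterion. The curves we use are root loci in the sense of Evans \cite{Evans}. With Lemma \ref{lem:key}, they require neither a winding number nor continuity of the spectrum in the delay. Harmonic balance as a route to the Hopf theorem goes back to Allwright \cite{Allwright} and Mees and Chua \cite{MC}, and restricting to a symmetric subspace is standard \cite{GS}. Varying a delay costs a derivative, a difficulty handled in other settings in \cite{HO,Sieber,KR}. We meet it with the familiar device of contracting a ball of a strong norm in a weaker norm. The exact hyperbolic tangent form of the two-queue model is also used in \cite{AP}. Finally, Bal\'azs and R\"ost \cite{BR} use normal forms to get a simple criterion for the direction of bifurcation in Wright-type retarded equations, and Zhang and St\'ep\'an \cite{ZS} apply normal forms and multiple scales to an implicit neutral equation.

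\subsection{Contributions of Paper}

The contribution is a simpler proof of results from \cite{NPRW}.
\begin{itemize}
\item We find all eigenvalues in the closed right half-plane by one argument that is valid for all parameters.
\item When the critical frequency is real and nonzero, we obtain the profile, frequency and delay of the bifurcating solutions together, as one fixed point. This covers $N\ge3$ queues, where the critical eigenvalues of the full system have multiplicity $N-1$ and the usual Hopf theorem does not apply directly.
\item For two queues, we prove supercriticality and the leading-order amplitude formula with error bounds.
\item Where a finite positive stability threshold exists, we show that it is concave in the velocity weight without computing a second derivative.
\end{itemize}
Stability is understood spectrally throughout: through eigenvalues for the equilibrium and through Floquet exponents for cycles. Both criteria are accepted in \cite{NPRW}. Two printed statements of \cite{NPRW} need small corrections, which are explained after Equation \eqref{eq:phase} and Theorem \ref{thm:super}.

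\subsection{Organization of Paper}

Section \ref{sec:model} recalls the model and proves the stability conditions and the existence of the Hopf bifurcations. Section \ref{sec:max}, which is not needed later, treats the optimal weight. Section \ref{sec:amp} proves supercriticality for two queues and finds the amplitude.

\section{The Queueing Model}\label{sec:model}

There are $N\ge2$ infinite-server queues, with total arrival rate $\lambda>0$ and service rate $\mu>0$. The announcement for queue $i$ is $z_i=q_i+\delta\dot q_i$, where $\delta\ge0$ is the velocity weight. Customers react after a delay $\Delta>0$, by a logit rule with parameter $\theta>0$:
\begin{equation}\label{eq:model}
\dot q_i(t)=\lambda\,\frac{e^{-\theta z_i(t-\Delta)}}{\sum_{l=1}^N e^{-\theta z_l(t-\Delta)}}-\mu q_i(t),\qquad 1\le i\le N.
\end{equation}
Put $k=\lambda\theta/N$ and linearize at the equilibrium $q_i=\lambda/(N\mu)$. The sum of the deviations decays like $e^{-\mu t}$, and each difference $w$ of two deviations satisfies $\dot w(t)+\mu w(t)=-k(w+\delta\dot w)(t-\Delta)$. By \emph{eigenvalues} we therefore mean the roots of
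\begin{equation}\label{eq:char}
R+\mu+k(1+\delta R)e^{-R\Delta}=0.
\end{equation}
As in \cite{NPRW}, the equilibrium is called \emph{stable} if all of them have negative real parts.

\subsection{Conditions for Stability}

Using principal logarithms, define
\[
F(R)=\Delta R+\log(\mu+R)-\log(1+\delta R)-\log k,
\qquad
G(R)=-e^{F(R)}=-\frac{(\mu+R)e^{R\Delta}}{k(1+\delta R)}.
\]
On a half-plane slightly larger than $\Re R\ge0$, the function $F$ is holomorphic and has the bounded derivative
\[
F'(R)=\Delta+\frac1{\mu+R}-\frac{\delta}{1+\delta R}.
\]
There, Equation \eqref{eq:char} says that $G(R)=1$, that is, $F(R)$ is an odd multiple of $\pi\ii$. The following observation drives the paper.

\begin{lemma}\label{lem:key}
Let $R=a+\ii b$ with $a,b\ge0$. If $\Im F(R)$ is an odd multiple of $\pi$, then it is a positive multiple, and $\Re F'(R)>0$.
\end{lemma}

\begin{proof}
The arguments of $\mu+R$ and $1+\delta R$ lie in $[0,\pi/2)$, so $|\Im F(R)-\Delta b|<\pi/2$. Hence $\Im F(R)\ge\pi$ and $\Delta b>\pi/2>1$. Thus $|\delta/(1+\delta R)|\le1/b<\Delta$, while $1/(\mu+R)$ has positive real part.
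\end{proof}

\begin{proposition}\label{prop:roots}
For each integer $n\ge0$ there is a unique $\nu_n>0$ with $\Im F(\ii\nu_n)=(2n+1)\pi$. The eigenvalues with $\Re R\ge0$ consist of one conjugate pair for each $n$ such that
\begin{equation}\label{eq:test}
(1-k^2\delta^2)\,\nu_n^2\le k^2-\mu^2 .
\end{equation}
The $n$th pair is on the imaginary axis exactly when equality holds, and it is then $\pm\ii\nu_n$.
\end{proposition}

\begin{proof}
Fix $a\ge0$. The function $b\mapsto\Im F(a+\ii b)$ starts at $0$ and tends to infinity. Its derivative $\Re F'$ is positive wherever its value is $(2n+1)\pi$. It therefore takes this value exactly once, at a point $b_n(a)>0$ that depends smoothly on $a$. Set $\nu_n=b_n(0)$.

By Lemma \ref{lem:key}, the eigenvalues in the closed first quadrant are the zeros of $\Re F$ on the curves $R(a)=a+\ii b_n(a)$. Along such a curve $c=\frac{d}{da}F(R(a))$ is real, and $1=\Re R'(a)=c\,\Re(1/F')$ shows that $c>0$. So $\Re F$ increases strictly. It tends to infinity, because $|\mu+R|/|1+\delta R|$ is bounded away from zero. The curve thus carries one eigenvalue if $\Re F(\ii\nu_n)\le0$ and none otherwise, and the eigenvalue has $a=0$ exactly in the case of equality. This condition reads $\mu^2+\nu_n^2\le k^2(1+\delta^2\nu_n^2)$, which is \eqref{eq:test}.
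\end{proof}

The critical frequency and the critical delays are
\begin{equation}\label{eq:crit}
\wc=\sqrt{\frac{k^2-\mu^2}{1-k^2\delta^2}},\qquad
\Delta_n=\frac{(2n+1)\pi-\arctan(\wc/\mu)+\arctan(\delta\wc)}{\wc},\quad n\ge0.
\end{equation}
They are defined when $\wc$ is real and nonzero. This happens if $k>\mu$ and $k\delta<1$, which forces $\delta\mu<1$, or if $k<\mu$ and $k\delta>1$, which forces $\delta\mu>1$. The next theorem contains \cite[Theorem 2.9]{NPRW}.

\begin{theorem}\label{thm:stab}
If $k=\mu$ and $k\delta=1$, every pair of Proposition \ref{prop:roots} is on the imaginary axis. Apart from this case, the following hold.
\begin{enumerate}
\item If $k\le\mu$ and $k\delta\le1$, the equilibrium is stable for every $\Delta$.
\item If $k\ge\mu$ and $k\delta\ge1$, there are infinitely many eigenvalues with positive real part for every $\Delta$.
\item If $k>\mu$ and $k\delta<1$, there is one pair with positive real part for each $\Delta_n<\Delta$. The equilibrium is stable exactly when $\Delta<\Delta_0$.
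\item If $k<\mu$ and $k\delta>1$, there is one such pair for each $\Delta_n>\Delta$, so there are always infinitely many.
\end{enumerate}
In cases 3 and 4, imaginary eigenvalues occur exactly at the delays $\Delta_n$, and they are $\pm\ii\wc$.
\end{theorem}

\begin{proof}
The first assertion and cases 1 and 2 follow from the signs of the two sides of \eqref{eq:test}. In cases 3 and 4, \eqref{eq:test} reads $\nu_n\le\wc$ and $\nu_n\ge\wc$, respectively. Moreover, $\wc-\nu_n$ has the sign of $\Im F(\ii\wc)-(2n+1)\pi=\wc(\Delta-\Delta_n)$.
\end{proof}

Equivalently, the $\Delta_n$ are the positive solutions of $G(\ii\wc)=1$, that is, of
\begin{equation}\label{eq:phase}
e^{\ii\wc\Delta}=-\frac{k(1+\ii\delta\wc)}{\mu+\ii\wc}
=\frac{-(\mu+k^2\delta)+\ii\wc(1-k^2\delta^2)}{k(1+\delta\mu)} .
\end{equation}
The real part is the equation that defines $\Delta_{cr}$ in \cite{NPRW}. The imaginary part selects the branches of the arccosine that must be used there. The other branches carry no imaginary eigenvalues.

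\subsection{Hopf Bifurcations}

Assume that $\wc$ is real and nonzero, fix $n$, and let $L$ be the value of $F'(\ii\wc)$ at $\Delta=\Delta_n$. The identity $\mu^2+\wc^2=k^2(1+\delta^2\wc^2)$ and Lemma \ref{lem:key} give
\begin{equation}\label{eq:L}
L=\Delta_n+\frac{\mu-k^2\delta-\ii\wc(1-k^2\delta^2)}{\mu^2+\wc^2},
\qquad \Re L>0,\qquad \Im L\ne0 .
\end{equation}

\begin{theorem}\label{thm:hopf}
Let $N\ge2$ and let $\wc$ be real and nonzero. Then \eqref{eq:model} has a Hopf bifurcation at every $\Delta_n$, in the following sense. The roots $\pm\ii\wc$ of \eqref{eq:char} are simple and cross the imaginary axis with speed
\begin{equation}\label{eq:kappa}
\kappa=\Re\frac{dR}{d\Delta}=-\Re\frac{\ii\wc}{L}=\frac{k^2-\mu^2}{(\mu^2+\wc^2)|L|^2}\ne0 .
\end{equation}
There is a continuous family of nonconstant periodic solutions, indexed by small $\epsilon>0$, with delay $\Delta(\epsilon)$ and period $2\pi/\omega(\epsilon)$. As $\epsilon\to0$, they tend to the equilibrium in $C^1$ and $(\omega,\Delta)\to(\wc,\Delta_n)$. Up to time shifts, they are the only nonconstant periodic solutions with $q_2=\dots=q_N$ that are $C^1$-close to the equilibrium and have $(\omega,\Delta)$ close to $(\wc,\Delta_n)$.
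\end{theorem}

\begin{proof}
The roots are simple because $L\neq0$. Differentiating $F=(2n+1)\pi\ii$ with respect to $\Delta$ gives $L\,dR/d\Delta+\ii\wc=0$, and \eqref{eq:kappa} follows.

\medskip\noindent\textbf{Step 1: an equation for the announcement.}
Take $q_2=\dots=q_N$, and put $w=\theta(q_1-q_2)$ and $y=w+\delta\dot w$. The total $s=\sum_i q_i$ obeys $\dot s=\lambda-\mu s$, so it equals $\lambda/\mu$ on any periodic solution. What remains of \eqref{eq:model} is
\begin{equation}\label{eq:scalar}
\dot w(t)+\mu w(t)=-kf\big(y(t-\Delta)\big),\qquad f(y)=\frac{N(1-e^{-y})}{N-1+e^{-y}}.
\end{equation}
Write $f(y)=y-g(y)$, so that $g(0)=g'(0)=0$. Let $y(t)=Y(\omega t)$, where $Y(\tau)$ is real, continuous and $2\pi$-periodic, and denote Fourier coefficients by subscripts. Then \eqref{eq:scalar} gives
\begin{equation}\label{eq:balance}
\big(1-G(\ii j\omega)\big)Y_j=g(Y)_j,\qquad j\in\mathbb Z .
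\end{equation}
Conversely, if $Y$ solves \eqref{eq:balance}, let $w$ be the periodic solution of $\dot w+\mu w=-kf(y(t-\Delta))$. Comparing Fourier coefficients shows that $w+\delta\dot w=y$. It therefore suffices to solve \eqref{eq:balance}.

\medskip\noindent\textbf{Step 2: two facts for $(\omega,\Delta)$ near $(\wc,\Delta_n)$.}
First, the map $(\omega,\Delta)\mapsto1-G(\ii\omega)$ is a diffeomorphism onto a neighborhood of $0\in\mathbb C$. Indeed, its partial derivatives at the critical point are $-\ii L$ and $-\ii\wc$, and these are independent over $\mathbb R$ by \eqref{eq:L}.

Second, the numbers $m_j=1/(1-G(\ii j\omega))$ with $j\ne\pm1$ are uniformly bounded. Indeed, $|G(\ii\nu)|^2=(\mu^2+\nu^2)/(k^2+k^2\delta^2\nu^2)$ is strictly monotone in $|\nu|$ since $\delta\mu\ne1$, it equals $1$ at $\wc$, and $|j\omega|$ stays away from $\wc$. The derivatives of $m_j$ in $\omega$ and $\Delta$ are $m_j^2-m_j$ times those of $F(\ii j\omega)$, so they are $O(|j|)$. Hence the operator
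\[
Mh=\sum_{j\ne\pm1}m_jh_je^{\ii j\tau}
\]
is uniformly bounded on the periodic spaces $L^2$ and $H^1$, and is Lipschitz in $(\omega,\Delta)$ as an operator from $H^1$ to $L^2$.

\medskip\noindent\textbf{Step 3: existence.}
We take $h=g(Y)/\epsilon$ as the unknown. Let $B$ be a small closed ball about $0$ in real $H^1$. It is complete in the $L^2$ norm $\|\cdot\|$, by Fatou's lemma for Fourier coefficients. Given $h\in B$, define in turn $(\omega,\Delta)$, $U$ and $Th$ by
\begin{equation}\label{eq:T}
1-G(\ii\omega)=2h_1,\qquad U=\cos\tau+Mh,\qquad Th=g(\epsilon U)/\epsilon .
\end{equation}
By Step 2, the map $h\mapsto U$ is Lipschitz in $L^2$ on $B$, and $U$ is bounded in $H^1$ and hence uniformly. Since $g'(y)=O(y)$, we get
\[
\|Th\|_{H^1}\le C\epsilon,\qquad \|Th-T\tilde h\|\le C\epsilon\|h-\tilde h\| .
\]
For small $\epsilon$, the map $T$ is therefore a contraction of $B$. Its fixed point is continuous in $\epsilon$ and is $O(\epsilon)$ in $H^1$. At the fixed point, \eqref{eq:T} says exactly that $Y=\epsilon U$ solves \eqref{eq:balance} and has first harmonic $\epsilon\cos\tau$. This is the required family.

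\medskip\noindent\textbf{Step 4: uniqueness.}
Let $Y\neq0$ be a uniformly small solution of \eqref{eq:balance}, shifted so that its first harmonic is $\epsilon\cos\tau$ with $\epsilon\ge0$. Then $Y=\epsilon\cos\tau+Mg(Y)$. On uniformly small functions, $Y\mapsto Mg(Y)$ commutes with shifts and has $L^2$ Lipschitz constant at most $1/2$. Applying this to $Y$ and to its difference quotients gives $\|Y\|_{H^1}\le2\epsilon\|\cos\|_{H^1}$. Thus $\epsilon>0$, and $g(Y)/\epsilon$ belongs to $B$ and is the fixed point of $T$.
\end{proof}

\section{Maximizing the Stability Threshold}\label{sec:max}

When $k>\mu$ and $k\delta<1$, the manager would like $\Delta_0$ to be as large as possible. The next result recovers \cite[Propositions 3.1 and 3.2]{NPRW}.

\begin{proposition}
Let $k>\mu$. Each $\Delta_n$ is a strictly concave function of $\delta\in[0,1/k)$. Its maximizer $\delta_{max}$ is the unique solution of
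\begin{equation}\label{eq:opt}
\Delta_n(\delta)=\frac{1-k^2\delta^2}{k^2\delta(1+\delta\mu)},
\end{equation}
and
\[
d\big(\Delta_n(0)+1/k\big)<\delta_{max}<d\big(\Delta_n(0)\big),
\qquad d(x)=\frac{-kx+\sqrt{k^2x^2+4(1+\mu x)}}{2k(1+\mu x)} .
\]
\end{proposition}

\begin{proof}
Let $\phi=\wc\Delta_n>0$, and let primes denote derivatives in $\delta$. Differentiating the real part of \eqref{eq:phase} and dividing by the imaginary part gives $\phi'=\wc/(1+\delta\mu)>0$. Since $\wc'/\wc=k^2\delta/(1-k^2\delta^2)$,
\[
\Delta_n'=\frac1{1+\delta\mu}-\frac{k^2\delta\,\Delta_n}{1-k^2\delta^2}
=\frac1{1+\delta\mu}-\frac{k^2}{k^2-\mu^2}\,\delta\,\phi\,\wc .
\]
The factors $\delta$, $\phi$ and $\wc$ all increase, and $\wc\to\infty$ as $\delta\to1/k$. So $\Delta_n'$ decreases strictly from $1$ to $-\infty$, which proves concavity and \eqref{eq:opt}. The bounds now follow as in \cite{NPRW}. Since $0<\Delta_n'<1$ on $(0,\delta_{max})$, we have $\Delta_n(0)<\Delta_n(\delta_{max})<\Delta_n(0)+1/k$, and $d$ is the inverse of the decreasing function on the right of \eqref{eq:opt}.
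\end{proof}

\section{Direction and Amplitude of the Oscillations}\label{sec:amp}

For two queues, the condition $q_2=\dots=q_N$ is no restriction, and
\[
f(y)=2\tanh(y/2),\qquad g(y)=y^3/12+O(y^5).
\]
A number $\sigma$, taken modulo $\ii\omega$, is a \emph{Floquet exponent} of a cycle if the linearization along the cycle has a nonzero solution equal to $e^{\sigma t}$ times a $2\pi/\omega$-periodic function. The exponents near $0$ are those that come from the critical pair $\pm\ii\wc$.

\begin{theorem}\label{thm:super}
Let $N=2$ and let $\wc$ be real and nonzero. Then the Hopf bifurcation at every $\Delta_n$ is supercritical. More precisely, with $\eta=\epsilon^2/16$, the following hold for small $\epsilon$.
\begin{enumerate}
\item The cycles of Theorem \ref{thm:hopf} satisfy
\begin{equation}\label{eq:direction}
\kappa\,(\Delta-\Delta_n)=\eta\,\Re(1/L)+O(\eta^2)>0 .
\end{equation}
There is exactly one for each nearby delay on the side where the critical pair has positive real part. This side is $\Delta>\Delta_n$ if $\delta\mu<1$, and $\Delta<\Delta_n$ if $\delta\mu>1$.
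\item Each cycle has exactly two Floquet exponents near $0$: the trivial exponent $0$, and the real exponent $-2\eta\Re(1/L)+O(\eta^2)<0$.
\item If $\delta\mu<1$ and $n=0$, all other Floquet exponents have negative real parts.
\end{enumerate}
\end{theorem}

The two inequalities between $\Delta$ and $\Delta_{cr}$ are interchanged in the printed statement of \cite[Theorem 4.1]{NPRW}. Part 1 agrees with the conclusion reached in the proof given there. Part 2 is the rigorous form of the stability of the slow-flow amplitude in that proof, and is an instance of the classical exchange of stability \cite{CR}.

\begin{proof}
\textbf{Part 1.} Now $g'(y)=O(y^2)$, so the fixed point of \eqref{eq:T} has $h=O(\eta)$ and $U=\cos\tau+O(\eta)$ in $H^1$. Therefore
\[
h=\tfrac{1}{12}\epsilon^2\cos^3\tau+O(\eta^2)=\eta\big(\cos\tau+\tfrac13\cos3\tau\big)+O(\eta^2),
\]
and the first equation of \eqref{eq:T} becomes
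\begin{equation}\label{eq:gain}
G(\ii\omega)=1-\eta+O(\eta^2).
\end{equation}
By Step 2 above, $(\omega,\Delta)$ is within $O(\eta)$ of $(\wc,\Delta_n)$, so
\[
\ii L(\omega-\wc)+\ii\wc(\Delta-\Delta_n)=-\eta+O(\eta^2).
\]
Dividing by $L$ and taking real parts gives \eqref{eq:direction}, with the sign supplied by $\Re L>0$. By \eqref{eq:kappa}, $\kappa$ has the sign of $k-\mu$, which is that of $1-\delta\mu$.

Since $g$ is odd, $g(\epsilon u)/\epsilon$ is $\eta$ times a smooth function of $(\eta,u)$. So the fixed point $h$, and then $h/\eta$, is Lipschitz in $\eta$ in the $L^2$ norm. The remainder in \eqref{eq:direction} thus has Lipschitz constant $O(\eta)$, and $\Delta$ is strictly monotone in $\eta$.

\medskip\noindent\textbf{Part 2.} The total queue length contributes only the exponent $-\mu$. As in \eqref{eq:balance}, a perturbation $e^{\sigma t}P(\omega t)$ of $y$ solves the linearized equation exactly when
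\begin{equation}\label{eq:floquet}
\big(G(\sigma+\ii j\omega)-1\big)P_j+\big(g'(Y)P\big)_j=0,\qquad j\in\mathbb Z,
\end{equation}
where $g'(Y)=\eta\,(2+e^{2\ii\tau}+e^{-2\ii\tau})+O(\eta^2)$ in $H^1$. Let $|\sigma|\le\rho$, with $\rho$ small and fixed. Since $F'$ is bounded, $|G(\sigma+\ii j\omega)|$ still stays away from $1$ for $j\ne\pm1$. A Neumann series, convergent in both $L^2$ and $H^1$, then expresses these harmonics as a linear function of $(P_1,P_{-1})$ that has norm $O(\eta)$ and is holomorphic in $\sigma$. By \eqref{eq:gain}, the two remaining equations have the matrix
\[
\begin{pmatrix}L\sigma+\eta&\eta\\ \eta&\bar L\sigma+\eta\end{pmatrix}+O\big((|\sigma|+\eta)^2\big),
\]
whose determinant is
\[
|L|^2\sigma\big(\sigma+2\eta\Re(1/L)\big)+O\big((|\sigma|+\eta)^3\big).
\]
Apply Rouch\'e's theorem on $|\sigma|=\rho$, and on circles of radius $K\eta^2$ about $0$ and $-2\eta\Re(1/L)$, with $K$ large. There are exactly two zeros, one in each small circle. The first is $0$, because $P=Y'$ solves \eqref{eq:floquet} with $\sigma=0$. The second is real, because the exponents are symmetric under conjugation.

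\medskip\noindent\textbf{Part 3.} It remains to exclude $\Re\sigma\ge0$ with $|\Im\sigma|\le\omega/2$ and $|\sigma|\ge\rho$. The points $R=\sigma+\ii j\omega$ then lie in the closed right half-plane, at distance at least $\rho$ from $\pm\ii\omega$. On this set $|G(R)-1|$ is bounded away from zero, uniformly for small $\epsilon$. For large $|R|$ this follows from $|G(R)|\ge|\mu+R|/(k|1+\delta R|)$ and $k\delta<1$. For bounded $R$ it follows by compactness, since Theorem \ref{thm:stab} leaves no eigenvalue there at $\Delta=\Delta_0$. Now \eqref{eq:floquet} gives $\|P\|\le C\eta\|P\|$, so $P=0$.
\end{proof}

\subsection{Leading-Order Amplitude}

\begin{proposition}
Under the assumptions of Theorem \ref{thm:super}, each queue oscillates with amplitude (half of its range)
\begin{equation}\label{eq:amp}
A=\frac{\lambda}{\mu^2+\wc^2}\sqrt{\frac{(k^2-\mu^2)(\Delta-\Delta_n)}{\Re L}}+O\big(|\Delta-\Delta_n|^{3/2}\big).
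\end{equation}
\end{proposition}

\begin{proof}
The queue lengths are $\lambda/(2\mu)\pm w/(2\theta)$, and $w+\delta\dot w=\epsilon\cos\omega t+O(\epsilon^3)$. Hence
\[
A=\frac{\epsilon}{2\theta|1+\ii\delta\wc|}+O(\epsilon^3)=\lambda\sqrt{\frac{\eta}{\mu^2+\wc^2}}+O(\eta^{3/2}).
\]
Eliminate $\eta$ using \eqref{eq:direction} and \eqref{eq:kappa}.
\end{proof}

After substituting \eqref{eq:L}, $k=\lambda\theta/2$ and $\mu^2+\wc^2=k^2(1-\delta^2\mu^2)/(1-k^2\delta^2)$, the leading term of \eqref{eq:amp} is the approximation $R_1/2$ of \cite[Proposition 4.2]{NPRW}.

\section{Conclusion}

In this model, a sustained oscillation needs a phase lag of at least $\pi$. Service and velocity information together supply less than $\pi/2$, so the delay must supply more than $\pi/2$. This gives $\Re F'>0$, which in turn yields the stability regions for $N$ queues and the supercriticality of every Hopf bifurcation for two queues. For $N\ge3$, the function $f$ in \eqref{eq:scalar} has a quadratic term, and we have proved existence of the branch without determining its direction. It would be interesting to know which patterns of oscillation are stable in that case.

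\begin{thebibliography}{99}

\bibitem{PRW} J. Pender, R. H. Rand and E. Wesson, ``Queues with choice via delay differential equations,'' \emph{Int. J. Bifurcation and Chaos} 27, 1730016, 2017.

\bibitem{NPRW19} S. Novitzky, J. Pender, R. H. Rand and E. Wesson, ``Nonlinear dynamics in queueing theory: determining the size of oscillations in queues with delay,'' \emph{SIAM J. Appl. Dyn. Syst.} 18, 279--311, 2019.

\bibitem{NPRW} S. Novitzky, J. Pender, R. H. Rand and E. Wesson, ``Limiting the oscillations in queues with delayed information through a novel type of delay announcement,'' arXiv:1902.07617, 2019; \emph{Queueing Systems} 95, 281--330, 2020.

\bibitem{FK} H. I. Freedman and Y. Kuang, ``Stability switches in linear scalar neutral delay equations,'' \emph{Funkcial. Ekvac.} 34, 187--209, 1991.

\bibitem{GIM} F. S. Gentile, G. R. Itovich and J. L. Moiola, ``Stability analysis of some neutral delay-differential equations with a frequency-domain approach,'' Universidad Nacional de R\'io Negro repository, handle 20.500.12049/10445.

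\bibitem{Evans} W. R. Evans, ``Control system synthesis by root locus method,'' \emph{Trans. AIEE} 69, 66--69, 1950.

\bibitem{Allwright} D. J. Allwright, ``Harmonic balance and the Hopf bifurcation,'' \emph{Math. Proc. Cambridge Philos. Soc.} 82, 453--467, 1977.

\bibitem{MC} A. I. Mees and L. O. Chua, ``The Hopf bifurcation theorem and its applications to nonlinear oscillations in circuits and systems,'' \emph{IEEE Trans. Circuits Syst.} 26, 235--254, 1979.

\bibitem{GS} M. Golubitsky and I. Stewart, ``Hopf bifurcation in the presence of symmetry,'' \emph{Arch. Rational Mech. Anal.} 87, 107--165, 1985.

\bibitem{HO} J. K. Hale and J. C. F. de Oliveira, ``Hopf bifurcation for functional equations,'' \emph{J. Math. Anal. Appl.} 74, 41--59, 1980.

\bibitem{Sieber} J. Sieber, ``Finding periodic orbits in state-dependent delay differential equations as roots of algebraic equations,'' arXiv:1010.2391.

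\bibitem{KR} I. Kmit and L. Recke, ``Hopf bifurcation for general 1D semilinear wave equations with delay,'' arXiv:2011.06824, 2020.

\bibitem{AP} K. Abe and T. Phung-Duc, ``Load balancing in parallel infinite-server queues with action delay via phase representation,'' arXiv:2607.27976, 2026.

\bibitem{BR} I. Bal\'azs and G. R\"ost, ``Hopf bifurcation and period functions for Wright-type delay differential equations,'' arXiv:1801.04325, 2018.

\bibitem{ZS} L. Zhang and G. St\'ep\'an, ``Hopf bifurcation analysis of scalar implicit neutral delay differential equation,'' \emph{Electron. J. Qual. Theory Differ. Equ.}, no.~62, 1--9, 2018.

\bibitem{CR} M. G. Crandall and P. H. Rabinowitz, ``The Hopf bifurcation theorem in infinite dimensions,'' \emph{Arch. Rational Mech. Anal.} 67, 53--72, 1977.

\end{thebibliography}
\end{document}
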